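\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\real}{\mathbb{R}}
\newcommand{\hyp}{\mathbb{H}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tran}{\mathcal{T}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Iteration Complexity of Hager--Zhang type Riemannian Conjugate
Gradient Method on Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the speed of the Hager--Zhang (HZ)-type Riemannian conjugate
gradient method of Sakai, Sato, and Iiduka, which transports gradients by the
differential of the exponential map. For strongly convex functions with
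condition number $\kappa$ on a symmetric space, we show that the speed depends
on the rank of the space. On a nonflat Hadamard symmetric space of rank at least
two, such as the positive-definite matrices, the worst-case number of Wolfe
steps needed to reach a fixed small relative accuracy has the exact order
$\kappa^2/\log^2\kappa$. On every other symmetric space, it is $O(\kappa)$. For
positive-definite matrices of size at least four, the lower bound holds even
with exact line search, and so covers the HS and PRP methods. The slowdown
disappears if gradients are moved by parallel transport.
\end{abstract}

\section{Introduction}\label{sec:1}
Many Riemannian optimization problems are posed on symmetric spaces. Examples
are spheres, Grassmann manifolds, hyperbolic spaces $\hyp^d$, and the space
$\mathcal{P}_d$ of $d\times d$ positive-definite matrices with the
affine-invariant metric.

A {\em Riemannian conjugate gradient (RCG) method} has to move vectors from one
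tangent space to the next. One can use parallel transport \cite{smith} or the
differential of the retraction \cite{absil}. For the exponential retraction, the
two choices agree on the search direction. They differ on the previous gradient,
which enters the Hestenes--Stiefel (HS), Polak--Ribi\`ere--Polyak (PRP), and
Hager--Zhang (HZ) parameters. We study how much this difference can cost.

\subsection{Previous results}
Hager and Zhang \cite{hz} introduced their method in Euclidean space. Sakai and
Iiduka \cite{si} extended its sufficient descent property to manifolds. Sakai,
Sato, and Iiduka \cite[Theorem 3.3]{ssi} then proved global convergence of the
HZ-type RCG method with the exponential map and its differential. They require
$f$ to be strongly convex on the whole manifold and to satisfy
\begin{equation}\label{eq:ssi}
\norm{\grad f(\exp_xX)-(d\exp_x)_X\grad f(x)}\le L\,d(x,\exp_xX).
\end{equation}
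They state no rate, but their estimates give $O(\kappa^5\log(1/\varepsilon))$
iterations for relative accuracy $\varepsilon$, where $\kappa$ is $L$ divided by
the modulus of convexity. Euclidean space is the only symmetric space on which
these requirements can be met (Section~\ref{subsec:3.3}).

Sato and Iwai \cite{satoiwai} dealt with transports that lengthen the search
direction by rescaling it; see \cite{sato} for a general framework. Such
rescaling has no effect here, since the differentiated exponential already
preserves the length of the search direction.

In Euclidean space, Das Gupta, Freund, Sun, and Taylor \cite{dasgupta} proved an
$O(\kappa^2\log(1/\varepsilon))$ bound for the PRP method with exact line
search, where it coincides with the HZ method. Building on Hamilton and Moitra
\cite{hm}, Criscitiello and Boumal \cite{cb} showed that every deterministic
first-order method needs $\Omega(\kappa/\log\kappa)$ queries on $\hyp^d$ and on
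$\mathcal{P}_d$, for fixed $d\ge2$ and with $\kappa$ measured on a ball. That
bound has the same order on both spaces.

\subsection{Goals}
Whether the HZ method keeps its Euclidean performance on a manifold is examined
experimentally in \cite{ssi}. Our first goal is to answer the worst-case version
of this question on all symmetric spaces. We replace \eqref{eq:ssi} by ordinary
Hessian bounds on a sublevel set. Our second goal is to find out whether any
loss is due to the manifold itself or to the transport.

\subsection{Contributions}
Call a symmetric space a {\em higher-rank Hadamard space} if it is a nonflat
Hadamard manifold of rank at least two. Examples are $\mathcal{P}_d$ for $d\ge2$
and products of two or more hyperbolic spaces.

The first contribution is a cocoercivity inequality for the differentiated
exponential (Theorem~\ref{thm:coco}) and the resulting upper bounds
(Theorem~\ref{thm:upper}). The second is a lower bound that matches, including
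the logarithmic factor, on every higher-rank Hadamard space
(Theorem~\ref{thm:wolfe}). On spaces containing $\hyp^3\times\real$, it holds
with exact line search (Theorem~\ref{thm:exact}). Thus, on $\mathcal{P}_d$, the
method can be slower than steepest descent by a factor of order
$\kappa/\log^2\kappa$. Table~\ref{table:1} shows that the transport is the
cause.

\begin{table}[htbp]
\centering
\caption{Worst-case number of HZ iterations for a fixed relative accuracy
$\varepsilon<1/500$ (Wolfe conditions with $c_1\le1/3$)}\label{table:1}
\medskip
\begin{tabular}{lll}
\toprule
Symmetric space & Transport $d\exp$ & Parallel transport\\
\midrule
Euclidean & $O(\kappa)$ & $O(\kappa)$\\
Not Hadamard (e.g., compact) & $O(\kappa)$ & $O(\kappa)$\\
Hadamard of rank one & $O(\kappa)$ & $O(\kappa)$\\
Higher-rank Hadamard & $\Theta(\kappa^2/\log^2\kappa)$ & $O(\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

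\subsection{Difficulty to prove Theorems \ref{thm:upper} and \ref{thm:wolfe}}
For a short step of length $s$ in a unit direction $u$, the two transports of a
gradient $g$ differ by about $s^2R(g,u)u/6$, where $R$ is the curvature tensor.
This term contains $g$ itself, so the Hessian along the step does not control
it. We control it by using the convexity of $f$ along {\em neighboring}
geodesics, obtained by moving the step with isometries.

For a long step, the difference can be exponentially large in $s$. In rank one,
the same inequality shows that every long step decreases $f$ enough to pay for
this. In higher rank, the gradient can point along a flat direction while the
steps move in a hyperbolic plane. We construct runs that zigzag in this way with
steps of length $\Theta(\log\kappa)$.

Section~\ref{sec:2} collects the preliminaries. Sections~\ref{sec:3} and
\ref{sec:4} prove the upper and lower bounds, and Section~\ref{sec:5} concludes.

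\section{Mathematical Preliminaries}\label{sec:2}
\subsection{Notation, definitions, and lemma}
Let $M$ be a connected Riemannian symmetric space, and put $R_u:=R(\cdot,u)u$.
Tangent spaces along a geodesic are identified by parallel transport. We use the
following standard facts \cite{helgason,eberlein}.
\begin{enumerate}
\item[(S1)] Along $\gamma(t)=\exp_x(tu)$, the operator $R_u$ is constant, and
Jacobi fields solve $Z''+R_uZ=0$. Hence
$(d\exp_x)_{su}=\sin(s\sqrt{R_u})/(s\sqrt{R_u})$, read as a power series in
$R_u$.
\item[(S2)] The symmetry at $x$ maps $\gamma(t)$ to $\gamma(-t)$, and its
differential is minus the parallel transport.
\item[(S3)] For $w\in T_xM$, the transvections along $\exp_x(\tau w)$ form a
one-parameter group of isometries $\Psi_\tau$ with
$\Psi_\tau(x)=\exp_x(\tau w)$. Its Killing field $Z$ has $Z(x)=w$ and
$\nabla Z(x)=0$, and the symmetry at $x$ maps $Z$ to $-Z$. Like every Killing
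field, $Z$ is a Jacobi field along geodesics and satisfies
$\nabla_X(\nabla Z)=R(X,Z)$.
\item[(S4)] If $M$ is Hadamard, there is $C$ such that the Hessian of
$\frac12d(\cdot,x_*)^2$ has eigenvalues in $[1,1+Cd(\cdot,x_*)]$. Busemann
functions are smooth, with unit gradient and Hessian eigenvalues in $[0,C]$.
\end{enumerate}

\begin{lemma}\label{lem:class}
If $M$ is not Hadamard, a closed geodesic passes through every point. If $M$ is
Hadamard and nonflat, a totally geodesic hyperbolic plane passes through every
point. In the latter case, the sectional curvature is bounded above by a
negative constant if the rank is one, and $M$ contains a totally geodesic
$\hyp^2\times\real$ (up to scale) otherwise.
\end{lemma}
\begin{proof}
This is classical structure theory \cite{helgason}, and by homogeneity one point
suffices. A compact factor of the universal cover gives closed geodesics. If $M$
is not simply connected, it has a geodesic loop, which is periodic by (S3).
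Otherwise $M$ is Hadamard. If it is nonflat, the $\mathfrak{sl}_2$-triple of a
restricted root gives a hyperbolic plane. If the rank is at least two, a nonzero
vector in the kernel of that root commutes with the triple and gives the factor
$\real$. In rank one, no tangent plane has zero curvature.
\end{proof}

\subsection{HZ-type RCG method and Wolfe conditions}
Fix $\mu>1/4$ and $0<c_1<c_2<1$. Write $g_k:=\grad f(x_k)$ and
$\tran_k:=(d\exp_{x_k})_{\alpha_k\eta_k}$. The method of
\cite[Algorithm 3.1]{ssi} starts with $\eta_0=-g_0$ and sets
\begin{gather}
x_{k+1}=\exp_{x_k}(\alpha_k\eta_k),\qquad y_k=g_{k+1}-\tran_kg_k,\nonumber\\
\eta_{k+1}=-g_{k+1}+\omega V,\qquad
\omega=\frac{\ip{g_{k+1}}{y_k}}{\ip{y_k}{V}}
-\mu\frac{\norm{y_k}^2\ip{g_{k+1}}{V}}{\ip{y_k}{V}^2},\label{eq:HZ}
\end{gather}
where $V=\tran_k\eta_k$, so that $\omega=\beta^{\mathrm{HZ}}_{k+1}$. Replacing
$V$ by a positive multiple does not change $\eta_{k+1}$.

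Let $s_k:=\alpha_k\norm{\eta_k}$, let $\gamma_k:[0,s_k]\to M$ be the $k$-th step
parametrized by arc length, and put $\phi_k:=f\circ\gamma_k$. Define
\[
p_k:=-\phi_k'(0),\qquad
q_k:=\phi_k'(s_k)-\phi_k'(0)=\ip{y_k}{\gamma_k'(s_k)},
\]
where the last equality is the Gauss lemma. The step sizes satisfy the
{\em Wolfe conditions}
\begin{align}
f(x_k)-f(x_{k+1})&\ge c_1s_kp_k,\label{eq:W1}\\
q_k&\ge(1-c_2)p_k.\label{eq:W2}
\end{align}
The {\em strong Wolfe conditions} are \eqref{eq:W1} and
$\abs{\phi_k'(s_k)}\le c_2p_k$. A {\em run} is any sequence generated in this
way. Multiplying $f$ or the metric by a positive constant does not change the
possible sequences of iterates.

The letters $c$ and $C$ denote positive constants that may change from line to
line. Unless stated otherwise, they depend only on $M$, $\mu$, $c_1$, and $c_2$.

\section{Upper Bounds for HZ-type RCG Method}\label{sec:3}
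\subsection{Assumptions}
In this section, the metric is scaled so that all sectional curvatures lie in
$[-1,1]$.

\begin{assumption}\label{asm}
The function $f$ is smooth and attains its minimum $f_*$ at $x_*$. With
$E_k:=f(x_k)-f_*$, the set $\Omega:=\{x:f(x)-f_*\le4E_0\}$ is connected and
contains every segment $\gamma_k$. On $\Omega$, the eigenvalues of $\Hess f$ lie
in $[m,L]$, where $m>0$ and $\kappa:=L/m\ge2$.
\end{assumption}

The conditions on $\Omega$ in the second sentence hold automatically for a
convex function on a Hadamard manifold. Each $\phi_k$ is convex, so $\gamma_k$
lies in $\{f\le f(x_0)\}$. We begin with three elementary estimates.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}
\item[(i)] $2m(f-f_*)\le\norm{\grad f}^2\le2L(f-f_*)$ on $\Omega$.
\item[(ii)] If $f(x)\le f(x_0)$, the closed ball of radius
$d_0:=\sqrt{2E_0/L}$ about $x$ lies in $\Omega$.
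\item[(iii)] For a unit-speed geodesic $\gamma:[0,s]\to\Omega$ and
$\phi=f\circ\gamma$,
\[
\norm{\grad f(\gamma(s))-\grad f(\gamma(0))}^2\le Ls(\phi'(s)-\phi'(0)).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The negative gradient flow preserves $\Omega$. Along it, $w:=\norm{\grad f}^2$
satisfies $f'=-w$ and $-2Lw\le w'\le-2mw$. Each trajectory therefore has finite
length and converges to a nondegenerate local minimizer. Such minimizers have
disjoint open basins, and $\Omega$ is connected, so the limit is $x_*$.
Integrating the inequalities for $w'$ gives (i). By (i), $\sqrt{f-f_*}$ grows at
rate at most $\sqrt{L/2}$ along unit-speed curves in $\Omega$, which gives (ii).
For (iii), integrate $\norm{\Hess f[\gamma']}\le\sqrt{L\phi''}$ and use the
Cauchy--Schwarz inequality.
\end{proof}

By (i), $g_k=0$ implies $E_k=0$, so we may assume that $g_k\ne0$ for all $k$.
Curvature limits the size of $E_0$. The second part of the next lemma is a
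sublevel-set version of an observation in \cite{hm} and
\cite[Proposition 28]{cb}.

\begin{lemma}\label{lem:size}
Under Assumption~\ref{asm}, $E_0\le Cm\kappa$ if $M$ is not Hadamard, and
$E_0\le Cm\kappa^2$ if $M$ is Hadamard and nonflat.
\end{lemma}
\begin{proof}
A closed geodesic through $x_*$ cannot lie in $\Omega$, where $f$ is strictly
convex. So $d_0$ is less than its length, which proves the first claim.

For the second, take a totally geodesic plane of curvature $-\theta^2$ through
$x_*$. Along each of its rays from $x_*$, the derivative of $f$ is positive
until the ray leaves $\Omega$. The distance at which the ray first meets the
level $f(x_0)$ is thus a continuous function of the ray. Let $r$ be its maximum,
attained at the point $x$. Then $x$ is a local minimizer of $f$ on the circle of
radius $r$. Taking the second derivative along this circle gives
$0\le L-\theta\coth(\theta r)\,\partial_rf(x)$. Strong convexity along the ray
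gives $(\partial_rf(x))^2\ge2mE_0$. Hence $2mE_0\le L^2/\theta^2$.
\end{proof}

\subsection{Convergence results}
Lemma~\ref{lem:basic}(iii) is the cocoercivity inequality of Baillon and Haddad
\cite{bh} for parallel transport. Our first result is its counterpart for the
differentiated exponential. The proof bounds the derivative of a nonnegative
function by the square root of its value, as in Glaeser's inequality
\cite{glaeser}.

\begin{theorem}\label{thm:coco}
Under Assumption~\ref{asm}, let $\gamma:[0,s]\to\{f\le f(x_0)\}$ be a unit-speed
geodesic. Put $x=\gamma(0)$, $u=\gamma'(0)$, $g=\grad f(x)$,
$\phi=f\circ\gamma$, and $l=\min\{1,s\}$. Then, for an absolute constant $C$,
\begin{align}
l^4\norm{R_ug}^2&\le CLl(\phi'(l)-\phi'(0)),\label{eq:curv}\\
\norm{\grad f(\gamma(s))-(d\exp_x)_{su}g}^2
&\le Ce^{2s}Ls(\phi'(s)-\phi'(0)).\label{eq:coco}
\end{align}
\end{theorem}
\begin{proof}
Put $Q:=l(\phi'(l)-\phi'(0))$ and $h:=l/2$. To prove \eqref{eq:curv}, shift the
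parameter so that the initial piece of length $l$ is $\gamma|_{[-h,h]}$, and
write $g(t):=\grad f(\gamma(t))$. By Lemma~\ref{lem:basic}(iii),
\begin{equation}\label{eq:osc}
\norm{g(t)-g}\le\sqrt{LQ}\qquad(\abs{t}\le h).
\end{equation}

Take a unit vector $w$ at the midpoint $\gamma(0)$, with $\Psi_\tau$ and $Z$ as
in (S3). Along $\gamma$, we have $Z(t)=\cos(t\sqrt{R_u})w$, so
$\norm{Z(t)}\le2$. Let $U(t):=(\nabla_ZZ)(\gamma(t))$. Integrating
$\nabla_{\gamma'}(\nabla Z)=R(\gamma',Z)$ from the midpoint gives $U(0)=0$ and
$\norm{U(t)}\le C$. The symmetry at $\gamma(0)$ reverses $Z$ and therefore
preserves $\nabla_ZZ$. By (S2),
\begin{equation}\label{eq:odd}
U(-h)=-U(h).
\end{equation}

Let $f_\tau:=f\circ\Psi_\tau$ and
\[
\Phi(\tau):=f_\tau(\gamma(h))+f_\tau(\gamma(-h))-2f_\tau(\gamma(0)).
\]
Orbits of $\Psi_\tau$ have constant speed. For $\abs{\tau}\le d_0/2$, the
geodesic $\Psi_\tau\circ\gamma|_{[-h,h]}$ thus lies in $\Omega$ by
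Lemma~\ref{lem:basic}(ii), and $\Phi(\tau)\ge0$. Since
$\partial_\tau^2f_\tau=\Hess f_\tau(Z,Z)+\ip{\grad f_\tau}{\nabla_ZZ}$,
identity \eqref{eq:odd} gives, for these $\tau$,
\[
\Phi''(\tau)\le8L+
\ip{\grad f_\tau(\gamma(h))-\grad f_\tau(\gamma(-h))}{U(h)}\le CL.
\]
Consequently, $0\le\Phi(0)+\tau\Phi'(0)+CL\tau^2$. As
$0<\Phi(0)\le\min\{Q,2E_0\}$, we may take $\tau=\pm\frac12\sqrt{\Phi(0)/L}$,
which yields $\abs{\Phi'(0)}\le C\sqrt{LQ}$. On the other hand,
\[
\Phi'(0)=\ip{g(h)+g(-h)}{\cos(h\sqrt{R_u})w}-2\ip{g(0)}{w}.
\]
Since $w$ is arbitrary, \eqref{eq:osc} shows that
$\norm{(\cos(h\sqrt{R_u})-I)g}\le C\sqrt{LQ}$. For $\abs{\lambda}\le1$, we have
$\abs{\cos(h\sqrt\lambda)-1}\ge h^2\abs{\lambda}/3$. This proves
\eqref{eq:curv}.

For $\abs{\lambda}\le1$, the power series also gives
\[
\left|\frac{\sin(s\sqrt\lambda)}{s\sqrt\lambda}-1\right|
\le\abs{\lambda}\left(\frac{\sinh s}{s}-1\right)\le\abs{\lambda}\,l^2e^s.
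\]
By (S1), $\norm{(d\exp_x)_{su}g-g}\le l^2e^s\norm{R_ug}$. Combining this with
\eqref{eq:curv} and Lemma~\ref{lem:basic}(iii) proves \eqref{eq:coco}.
\end{proof}

The next lemma converts cocoercivity into a rate. It averages over many steps by
the arithmetic--geometric mean inequality, a device familiar from Powell's
analysis of the BFGS method \cite{powell}.

\begin{lemma}\label{lem:rate}
Under Assumption~\ref{asm}, suppose that $\norm{y_k}^2\le K_kLs_kq_k$ for all
$k$. Then, for all integers $j\ge0$ and $n\ge\kappa$,
\[
\log\frac{E_j}{E_{j+n+1}}\ge
\frac{cn}{\kappa}\Bigl(\prod_{k=j}^{j+n-1}K_k\Bigr)^{-1/n},
\]
where $c$ depends only on $\mu$, $c_1$, and $c_2$.
\end{lemma}
\begin{proof}
Use \eqref{eq:HZ} with $V=\gamma_k'(s_k)$. Put $G:=\norm{g_{k+1}}$,
$Y:=\norm{y_k}/q_k\ge1$, and $X:=Y\abs{\ip{g_{k+1}}{V}}$. Since $\mu>1/4$,
\begin{align*}
-\ip{g_{k+1}}{\eta_{k+1}}&\ge G^2-GX+\mu X^2\ge c(G+X)^2,\\
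\norm{\eta_{k+1}}&\le G+YG+\mu YX\le(2+\mu)Y(G+X).
\end{align*}
Hence $p_{k+1}\ge cG/Y$. Let $a_k:=q_k/s_k\in[m,L]$. The hypothesis says that
$Y^2\le K_kL/a_k$. By \eqref{eq:W1}, \eqref{eq:W2}, and
Lemma~\ref{lem:basic}(i),
\[
\log\frac{E_{k+1}}{E_{k+2}}\ge\frac{E_{k+1}-E_{k+2}}{E_{k+1}}
\ge\frac{c_1(1-c_2)p_{k+1}^2}{a_{k+1}E_{k+1}}
\ge\frac{c}{\kappa K_k}\,\frac{a_k}{a_{k+1}}.
\]
Sum over $j\le k<j+n$ and apply the arithmetic--geometric mean inequality. The
product of the ratios telescopes, and
$(a_j/a_{j+n})^{1/n}\ge\kappa^{-1/n}\ge1/2$.
\end{proof}

The following is the main theorem of this section.

\begin{theorem}\label{thm:upper}
Let $0<\varepsilon\le1/2$. Under Assumption~\ref{asm}, every run satisfies
$E_n\le\varepsilon E_0$ whenever
\[
n\ge\begin{cases}
C\left(\dfrac{\kappa^2}{\log^2\kappa}+\kappa\log\dfrac1\varepsilon\right)
&\text{if $M$ is a higher-rank Hadamard space},\\[3mm]
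C\kappa\log\dfrac1\varepsilon&\text{otherwise}.
\end{cases}
\]
\end{theorem}
\begin{proof}
In Euclidean space, apply Lemma~\ref{lem:rate} with $K_k=1$. In general,
Theorem~\ref{thm:coco} allows $K_k=Ce^{2s_k}$. For $n\ge\kappa$, we get
\begin{equation}\label{eq:master}
\log\frac{E_j}{E_{j+n+1}}\ge\frac{cn}{\kappa}e^{-2\bar s},\qquad
\bar s:=\frac1n\sum_{k=j}^{j+n-1}s_k.
\end{equation}
From $0\ge\phi_k(s_k)-\phi_k(0)\ge-p_ks_k+ms_k^2/2$, we have $p_k\ge ms_k/2$.
Summing \eqref{eq:W1} gives $\sum_{k\ge j}s_k^2\le CE_j/m$, and so
\begin{equation}\label{eq:mean}
\bar s\le C\sqrt{E_j/(mn)}.
\end{equation}

{\em Case 1: $M$ is not Hadamard.} Lemma~\ref{lem:size} and \eqref{eq:mean} give
$\bar s\le C$. The claim follows from \eqref{eq:master} with $j=0$.

{\em Case 2: $M$ is Hadamard, nonflat, and of rank one.} Consider a step with
$s_k\ge2$. By convexity,
\[
\phi_k(0)\ge\phi_k(s_k)\ge
\phi_k(0)-\frac{s_k}2p_k+\frac{s_k}2\phi_k'(s_k/2),
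\]
so $\phi_k'(1)\le p_k$. With $u=\gamma_k'(0)$, inequality \eqref{eq:curv} gives
$\norm{R_ug_k}^2\le CLp_k$. By Lemma~\ref{lem:class}, $R_u$ has a uniformly
bounded inverse on $u^\perp$. Therefore,
\[
2mE_k\le\norm{g_k}^2\le p_k^2+CLp_k.
\]
Thus $p_k\ge cE_k/\kappa$ or $p_k^2\ge mE_k$. The second alternative implies the
first, because $m\ge cE_k/\kappa^2$ by Lemma~\ref{lem:size}. Now \eqref{eq:W1}
gives $\log(E_k/E_{k+1})\ge cs_k/\kappa$. For $j=0$, it follows that
\[
\bar s\le2+\frac{C\kappa}{n}\log\frac{E_0}{E_n}.
\]
If $n\ge2\kappa\log(1/\varepsilon)$ and $E_{n+1}>\varepsilon E_0$, then
$\bar s\le C$, and \eqref{eq:master} forces $n\le C\kappa\log(1/\varepsilon)$.

{\em Case 3: $M$ is a higher-rank Hadamard space.} Take $j=0$ and
$n=n_1:=\lceil A\kappa^2/\log^2\kappa\rceil$ with a large constant $A$. Then
$n_1\ge\kappa$, and Lemma~\ref{lem:size} and \eqref{eq:mean} give
$\bar s\le C\kappa/\sqrt{n_1}\le\frac14\log\kappa$. By \eqref{eq:master},
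\[
\log\frac{E_0}{E_{n_1+1}}\ge\frac{cA\sqrt\kappa}{\log^2\kappa}\ge2\log\kappa.
\]
Hence $E_{n_1+1}\le Cm$. For $j=n_1+1$, inequality \eqref{eq:mean} gives
$\bar s\le C$, and a second use of \eqref{eq:master} finishes the proof.
\end{proof}

\subsection{Comparison with parallel transport and with the previous analysis}
\label{subsec:3.3}
Lemmas~\ref{lem:basic} and \ref{lem:rate} hold on every complete manifold. The
latter uses only two properties of $y_k$: its norm bound and
$\ip{y_k}{\gamma_k'(s_k)}=q_k$. If $y_k$ is defined by parallel transport, then
$K_k=1$ is allowed. So $O(\kappa\log(1/\varepsilon))$ iterations suffice, with a
constant independent of the manifold. The same bound holds for steepest descent
with Wolfe steps, where $p_k=\norm{g_k}$.

Suppose instead that $f$ is $m$-strongly convex on a complete manifold and
satisfies \eqref{eq:ssi}. Letting $X\to0$ shows that $\Hess f\le L$ everywhere.
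Since $\norm{y_k}\le Ls_k$ and $q_k\ge ms_k$, we may take $K_k=\kappa$. This
gives the rate $O(\kappa^2\log(1/\varepsilon))$ for \cite[Theorem 3.3]{ssi}.
However, such an $f$ is unbounded, so Lemma~\ref{lem:size} excludes it on every
non-Euclidean symmetric space.

Our upper bounds also hold for the modified HZ method of \cite{hz}, and for any
parameter in $[\beta^{\mathrm{HZ}}_{k+1},\max\{\beta^{\mathrm{HZ}}_{k+1},0\}]$.
The direction is then a convex combination of \eqref{eq:HZ} and $-g_{k+1}$. Both
lie in the convex cone $\{\eta:-\ip{g_{k+1}}{\eta}\ge(cG/Y)\norm{\eta}\}$ used
in Lemma~\ref{lem:rate}.

\section{Lower Bounds for HZ-type RCG Method}\label{sec:4}
We now show that the term $\kappa^2/\log^2\kappa$ is necessary. Throughout this
section, $c_1\le1/3$.

\begin{theorem}\label{thm:wolfe}
Let $M$ be a higher-rank Hadamard space, and let $\nu>0$. There is $c>0$,
depending also on $\nu$, such that the following holds for all large $\kappa$.
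There are a smooth strongly convex function on $M$ and a run of
$n\ge c\kappa^2/\log^2\kappa$ steps that satisfy Assumption~\ref{asm} with
$L/m=\kappa$, the strong Wolfe conditions, and
\[
\abs{\phi_k'(s_k)}\le\kappa^{-\nu}p_k\quad(0\le k<n),\qquad E_n\ge E_0/500.
\]
Near each of $x_1,\dots,x_n$, the function equals $\frac12d(\cdot,x_*)^2$.
\end{theorem}

\begin{theorem}\label{thm:exact}
Let $M$ be a Hadamard symmetric space containing a totally geodesic
$\hyp^3\times\real$ (up to scale). For all large $\kappa$, there are a smooth
strongly convex function on $M$ and an initial point, satisfying
Assumption~\ref{asm} with $L/m=\kappa$, for which exact line search gives
$E_n\ge E_0/500$ for some $n\ge c\kappa^2/\log^2\kappa$. These $n$ steps satisfy
the strong Wolfe conditions.
\end{theorem}

Theorem~\ref{thm:exact} applies to $\mathcal{P}_d$ for $d\ge4$: the
$\mathrm{SO}(3,1)$-orbit of the identity and its positive multiples form such a
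submanifold. With exact line search, the HZ, HS, and PRP parameters of
\cite{ssi} coincide, so the theorem covers all three. Both theorems also cover
the modified HZ method. Indeed, multiplying $f$ by a small constant leaves
$\beta^{\mathrm{HZ}}_{k+1}$ unchanged and sends the truncation level
$-1/(\norm{\eta_k}\min\{\mathrm{const},\norm{g_k}\})$ of \cite{hz} to $-\infty$.

\subsection{The test problem}
Let $N=\hyp\times\real\subset M$ be totally geodesic, with $\hyp=\hyp^2$ for
Theorem~\ref{thm:wolfe} and $\hyp=\hyp^3$ for Theorem~\ref{thm:exact}. Rescale
the metric so that $\hyp$ has curvature $-1$. For a large number $D$, set
\[
T:=(1000+5\nu)\log D,\qquad\sigma_*:=T/D,\qquad
n:=\lfloor D^2/(100T^2)\rfloor,
\]
with $\nu=0$ for Theorem~\ref{thm:exact}. The symbols $O$ and $o$ refer to
$D\to\infty$ and are uniform in $k$.

Fix $\xi_*\in\hyp$. Let $r$ be the distance from $\xi_*$ in $\hyp$ and $z$ the
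coordinate on $\real$, with values $r_k$ and $z_k$ at $x_k$. Put
$x_*:=(\xi_*,0)$ and $F:=\frac12d(\cdot,x_*)^2$. On $N$, we have
$\grad F=(r\partial_r,z)$. All gradients and directions below are tangent to
$N$, so the run can be computed in $N$.

Parametrize each geodesic $\xi(t)$ of $\hyp$ by arc length from its point
nearest to $\xi_*$, and let $b$ be the distance of that point from $\xi_*$.
Hyperbolic trigonometry gives
\begin{equation}\label{eq:trig}
\cosh r=\cosh b\cosh t,\qquad\partial_r=r'\xi'+\frac{J}{\sinh r},
\end{equation}
where $J$ is a parallel normal field with $\norm{J}=\sinh b$. We call $J$ the
{\em offset}. Its norm is $\sinh r$ times the sine of the angle between $\xi'$
and $\partial_r$. The function $\chi:=rr'$ is odd, and $\chi'\ge1$ by (S4).
Hence
\begin{equation}\label{eq:chi}
\abs{t}\le\abs{\chi}\le r\le\abs{t}+b.
\end{equation}

The $k$-th step will follow a curve
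\[
\Gamma(t)=\bigl(\xi_k(t),\,z_k-\sigma_k(t-t_k)\bigr),\qquad t\ge t_k,
\]
with $\Gamma(t_k)=x_k$, offset $J_k$, and velocity $V=(\xi_k',-\sigma_k)$. We use
this $V$ in \eqref{eq:HZ}. The derivative
\[
\rho(t):=(F\circ\Gamma)'(t)=\chi(t)-\sigma_kz(t)
\]
satisfies $\rho'\ge1$ and differs from an affine function by at most $b$. Put
$\ell:=t-t_k$. For a step ending at $\Gamma(t)$, (S1) shows that $\tran_k$ fixes
$\xi_k'$ and $\partial_z$ and multiplies vectors normal to $\xi_k'$ in $\hyp$ by
$S:=\sinh\ell/\ell$. If $t_k<0<t$ and $\ell\ge1$, then \eqref{eq:trig} gives
\begin{equation}\label{eq:S}
S\ge\frac{e^{r+r_k}}{12\,\ell\,(1+\norm{J_k}^2)}.
\end{equation}

\paragraph{The objective function.}
Choose $\xi_0$ with $\norm{J_0}=1$, and choose $t_0<0$ so that $r_0=4D$. Put
$z_0=-2D$ and $\sigma_0=-1$. We arrange that $g_0=-4DV$. The vector
$\zeta:=-4DV-\grad F(x_0)$ has $z$-component $-2D$ and $\hyp$-component
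$O(De^{-4D})$. Let $B$ be the Busemann function of $M$ with
$\grad B(x_0)=\zeta/\norm{\zeta}$ and $B(x_0)=2D$. Its restriction to $N$ is a
Busemann function of the product. Hence $B=-z+o(1)$ at points of $N$ within
distance $O(D)$ of $x_*$.

Fix a smooth convex function $\psi$ that vanishes on $(-\infty,1]$ and has
$\psi'=1$ on $[2,\infty)$. Define
\begin{equation}\label{eq:f}
f:=F+D\norm{\zeta}\,\psi(B/D).
\end{equation}
Then $g_0=-4DV$, and $f=F$ near every point of $N$ with $z\ge0$ within distance
$O(D)$ of $x_*$. In particular, $x_*$ is the minimizer and $f_*=0$. We have
$10D^2\le E_0\le13D^2$, so $\Omega$ lies in the ball of radius $11D$ about
$x_*$. By (S4), $\Hess f\ge1$ everywhere and $\Hess f\le CD$ on that ball. Given
$\kappa$, we take $m=1/2$, $L=\kappa/2$, and $D=\kappa/C_0$ with a large
constant $C_0$. This leaves room for a small perturbation of $f$.

\paragraph{The first step.}
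We take this step exactly. The zero of $\rho$ is at $t=-D+O(1)$, where $f=F$.
Thus $r_1=D+O(1)$ and $z_1=D+O(1)$. The decrease is at least $9D^2-O(D)$ and
$s_0p_0=24D^2+O(D)$, so \eqref{eq:W1} holds. Since $\tran_0g_0=-4DV$, formula
\eqref{eq:HZ} gives
\[
\omega=\frac{\norm{g_1}^2}{8D}=\frac D4+O(1),\qquad
\eta_1=(-r_1\partial_r+\omega\xi_0',\,-z_1+\omega).
\]
The $\hyp$-component points inward and has norm $5D/4+O(1)$. Therefore,
\begin{equation}\label{eq:first}
t_1=-D+O(1),\qquad\sigma_1=\tfrac35+O(1/D),\qquad\norm{J_1}=\tfrac15+o(1).
\end{equation}

\paragraph{The later steps.}
We keep the run in the following regime.

\begin{definition}\label{def:adm}
The triple $(x_1,g_1,\eta_1)$ above is {\em admissible}. For $k\ge2$, a triple
$(x_k,g_k,\eta_k)$ with $x_k=(\xi_k(t_k),z_k)$ is {\em admissible} if
\begin{itemize}
\item $\eta_k$ is a positive multiple of $(\xi_k'(t_k),-\sigma_*)$, with $t_k<0$
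and $\norm{J_k}\le D^4$;
\item $g_k-\grad F(x_k)$ is tangent to $\hyp$ and has norm at most $2D^{-10}$;
\item $D/4\le z_k\le D/3$ and $T/5\le r_k\le D/5$, with $r_k\le T/2$ if $k\ge3$.
\end{itemize}
\end{definition}

If the $n$-th triple is admissible, then $F(x_n)\ge D^2/32\ge E_0/500$. Since
$n\ge c\kappa^2/\log^2\kappa$, it suffices to maintain admissibility up to $n$.

Suppose that the triples with indices $1,\dots,k$ are admissible, where $k<n$.
Consider a next point and gradient of the form
\begin{equation}\label{eq:next}
\begin{aligned}
x_{k+1}&=\Gamma(t),&&\abs{\rho(t)}\le1,\\
g_{k+1}&=(\chi\xi_k'+h,\,z),&&h\perp\xi_k',\quad\norm{h}\le D^{-10}.
\end{aligned}
\end{equation}
From now on, $r$, $z$, and $\chi$ are evaluated at $t$. Put $p:=-\ip{g_k}{V}$,
$q:=\ip{y_k}{V}=p+\rho(t)$, and
\[
W:=\chi-\omega,\qquad W_0:=\frac{z+\sigma_k\chi}{\sigma_k+\sigma_*}.
\]
Then \eqref{eq:HZ} reads
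\begin{equation}\label{eq:eta}
\eta_{k+1}=-\bigl(W\xi_k'+h,\ z+\sigma_k\chi-\sigma_kW\bigr).
\end{equation}

\begin{lemma}\label{lem:step}
In the situation \eqref{eq:next}, the following hold for large $D$.
\begin{enumerate}
\item[(i)] We have $t>0$, $r\ge T/5$, and $T/5\le\ell,p,q\le2D$. If $k\ge3$,
then $\ell,q\le T$. Moreover, $F(x_k)-F(x_{k+1})\ge\ell p/3$.
\item[(ii)] If $k=1$, then $\chi=3D/17+O(1)$, $q=8D/5+O(1)$, and
$W_0=(2/3+o(1))D$. If $k\ge2$, then $\chi\le T/3+2$ and
$D^2/(9T)\le W_0\le D^2/(5T)$.
\item[(iii)] There is $W_*\in[W_0-\norm{h},W_0]$, continuous in $(t,h)$, such
that the next triple is admissible whenever $W=W_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=1$, solving $\rho(t)=O(1)$ with \eqref{eq:first} shows that $t$, $r$, and
$\chi$ equal $3D/17+O(1)$, that $z=5D/17+O(1)$, and that $p=8D/5+O(1)$.

Let $k\ge2$. Then $b\le5\log D\le T/200$. On $[0,T]$, we have
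$\rho=\chi-\sigma_*z_k+o(1)$, so $\rho(0)<-1$ and $\rho(T)>1$. Thus
$\abs{\rho(t)}\le1$ forces $T/4-2\le\chi\le T/3+2$. By \eqref{eq:chi},
\[
T/5\le r\le T/2,\qquad r+r_k-2b\le\ell\le r+r_k.
\]
Also, $p=\abs{\chi(t_k)}+\sigma_*z_k+o(1)$. These relations give (ii) and the
bounds on $r$, $\ell$, $p$, and $q$ in (i). For every $k\ge1$, the function
$\rho$ is within $b$ of an affine function, so
\[
F(x_k)-F(x_{k+1})=-\int_{t_k}^t\rho\ge\ell\,(p/2-2b-1)\ge\ell p/3.
\]

For (iii), let $W_*$ be the unique positive solution of
\[
z+\sigma_k\chi-\sigma_kW_*=\sigma_*\sqrt{W_*^2+\norm{h}^2}.
\]
It is continuous and lies in the stated interval. If $W=W_*$, then
\eqref{eq:eta} gives $\sigma_{k+1}=\sigma_*$. The $\hyp$-component points inward
because $r'=\chi/r\ge1/2$. The gradient of $F$ corresponds to $h=rJ_k/\sinh r$,
which has norm at most $D^{-10}$, so the gradient condition holds. Finally,
\[
D/3\ge z_2\ge z_{k+1}\ge z_2-T-nT^2/D\ge D/4.
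\]
This verifies Definition~\ref{def:adm} except for the offset bound. Statement
(iii) is therefore to be read with the proviso $\norm{J_{k+1}}\le D^4$, which we
check separately in each of the two constructions below.
\end{proof}

Note that $\ell p=s_kp_k$. Hence (i) gives \eqref{eq:W1} whenever the objective
function agrees with $F$ at $x_k$ and $x_{k+1}$.

\subsection{Almost exact Wolfe steps}
\begin{proof}[Proof of Theorem~\ref{thm:wolfe}]
We use the function \eqref{eq:f}, so $h=rJ_k/\sinh r$. We maintain admissibility
together with $1/10\le\norm{J_k}\le1$.

Let $t$ range over the interval where $\abs{\rho(t)}\le\delta:=D^{-\nu-1}$. For
large $D$, all these steps meet the line search requirements of the theorem. The
component of $y_k$ normal to $\xi_k'$ in $\hyp$ is
\[
\left(\frac{r}{\sinh r}-\frac{Sr_k}{\sinh r_k}\right)J_k.
\]
By \eqref{eq:S} and Lemma~\ref{lem:step}(i),
\[
Y:=\norm{y_k}/q\ge ce^{T/5}/D^2\ge D^{\nu+10}
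\]
on the whole interval. Since $\norm{g_{k+1}}\le2D$, formula \eqref{eq:HZ} gives
$\abs{\omega+\mu Y^2\rho}\le2DY$. Hence $W>D^2$ at the endpoint where
$\rho=\delta$, and $W<0$ at the endpoint where $\rho=-\delta$. By the
intermediate value theorem, $W=W_*$ for some $t$. We take this step.

The $\hyp$-component of $\eta_{k+1}$ is $-r\partial_r+\omega\xi_k'$, and its norm
is $(W^2+\norm{h}^2)^{1/2}$. Taking its part orthogonal to $\partial_r$ gives
\[
\frac{\norm{J_{k+1}}}{\norm{J_k}}=\frac{W-\chi}{\sqrt{W^2+\norm{h}^2}}\le1.
\]
By Lemma~\ref{lem:step}(ii), this ratio is $25/34+o(1)$ for $k=1$ and at least
$1-5T^2/D^2$ for $k\ge2$. As $k<n$,
\[
1\ge\norm{J_{k+1}}\ge\frac15\cdot\frac{25}{34}\cdot\frac{19}{20}-o(1)
>\frac1{10}.
\]
So the next triple is admissible, and the induction continues up to $n$.
\end{proof}

\subsection{Exact line search}
Here we fix the step and adjust $h$. The adjustments are realized by adding bump
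functions to a squared distance, a technique used in \cite{cb}. The second normal
direction of $\hyp^3$ lets us keep the offsets bounded.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We first construct admissible triples with $\rho(t)=0$ in \eqref{eq:next}. Let
$g_k^\perp$ be the component of $g_k$ normal to $\xi_k'$ in $\hyp$. Put
\[
(\Lambda_1,G_1)=(1,D),\quad(\Lambda_2,G_2)=(D^2,D),\quad
(\Lambda_k,G_k)=(D^4,D^2/T)\quad(k\ge3).
\]
We maintain
\begin{equation}\label{eq:inv}
\norm{J_k}\le\Lambda_k,\qquad
\frac{\abs{\ip{J_k}{g_k^\perp}}}{\norm{g_k^\perp}}\le\frac{\Lambda_k}2,\qquad
\norm{g_k^\perp}\ge\frac{G_k\Lambda_ke^{-r_k}}{60}.
\end{equation}
For $k=1$, this follows from \eqref{eq:first} and $g_1^\perp=r_1J_1/\sinh r_1$.

Let $w_1:=g_k^\perp/\norm{g_k^\perp}$. Complete it to an orthonormal normal
frame $(w_1,w_2)$ of $\xi_k$ with $\ip{J_k}{w_2}\ge0$. For
$\abs{\lambda}\le D^{-1/2}$, set
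\[
\Delta:=\lambda\Lambda_{k+1}w_1
+\Bigl(\ip{J_k}{w_2}+\frac{\Lambda_{k+1}}4\Bigr)w_2,\qquad
h:=\frac{W_0\Delta}{\sinh r}.
\]
Then $\Lambda_{k+1}/4\le\norm{\Delta}\le2\Lambda_{k+1}$ and
$\norm{h}\le D^{-10}$. Since $\ip{g_{k+1}}{V}=0$, formula \eqref{eq:HZ} and
Lemma~\ref{lem:step} give
\[
W=\chi+\frac{S\ip{h}{g_k^\perp}+O(D^2)}{q}
=\frac{S\ip{h}{g_k^\perp}}{q}+O(W_0).
\]
The first term on the right has the sign of $\lambda$. By \eqref{eq:S} and
\eqref{eq:inv}, its absolute value is at least
\[
c\,\frac{G_k\Lambda_{k+1}}{\ell q\Lambda_k}\,W_0\abs{\lambda}
\ge cDW_0\abs{\lambda}.
\]
Here we used $\ell q\le4D^2$ for $k\le2$ and $\ell q\le T^2$ for $k\ge3$. Thus
$W-W_*$ has opposite signs at $\lambda=\pm D^{-1/2}$. Choose $\lambda$ with
$W=W_*$.

We check \eqref{eq:inv} for $k+1$, working in the tangent space at $x_{k+1}$. By
\eqref{eq:eta}, $\xi_{k+1}'$ is the unit vector in the direction of
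$-(\xi_k'+h/W)$. We have $W_0/W=1+o(1)$ and $\Lambda_{k+1}/\sinh r=o(1)$.
Projecting the expression for $\partial_r$ in \eqref{eq:trig} orthogonally to
$\xi_{k+1}'$ therefore gives
\[
J_{k+1}=J_k-\Delta+o(\Lambda_{k+1})
=\ip{J_k}{w_1}w_1-\frac{\Lambda_{k+1}}4w_2+o(\Lambda_{k+1}).
\]
Since $\abs{\ip{J_k}{w_1}}\le\Lambda_{k+1}/2$, we get
$\norm{J_{k+1}}\le\Lambda_{k+1}\le D^4$. In particular, the next triple is
admissible. Modulo $\xi_{k+1}'$, the vector $\chi\xi_k'+h$ equals $(1-\chi/W)h$,
and $\chi/W\le1/2$. Hence
\[
\frac{g_{k+1}^\perp}{\norm{g_{k+1}^\perp}}=w_2+o(1),\qquad
\norm{g_{k+1}^\perp}\ge\frac{\norm{h}}3\ge\frac{W_0\Lambda_{k+1}e^{-r}}6.
\]
The middle quantity in \eqref{eq:inv} is thus $(1/4+o(1))\Lambda_{k+1}$. The
last bound in \eqref{eq:inv} follows from $W_0\ge G_{k+1}/9$. This completes the
induction.

It remains to realize these gradients. Let $\vartheta$ be a smooth function that
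equals $1$ near $0$ and vanishes on $[1,\infty)$. Add to \eqref{eq:f} the
function
\[
x\mapsto\sum_{k=2}^n\vartheta\bigl(D^2d(x,x_k)^2\bigr)\,
\ip{g_k-\grad F(x_k)}{\exp_{x_k}^{-1}x}.
\]
We have $z_k-z_{k+1}\ge T^2/(5D)>2/D$ for $k\ge1$. The supports are therefore
disjoint and avoid $x_0$, $x_1$, and $x_*$. By homogeneity of $M$, the added
function and its Hessian are uniformly $O(D^{-9})$. The new objective function
is thus strongly convex, has minimizer $x_*$, and satisfies
Assumption~\ref{asm} with the chosen $m$ and $L$.

At $x_k$, for $1\le k\le n$, it has value $F(x_k)$ and gradient $g_k$. Its
derivative along each step vanishes at the endpoint. By strict convexity, that
endpoint is the unique minimizer on the search geodesic. So the constructed
sequence is the run with exact line search.
\end{proof}

\section{Conclusion}\label{sec:5}
We have determined the symmetric spaces on which the HZ-type RCG method with the
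differentiated exponential has an iteration bound linear in $\kappa$. The
exceptions are exactly the higher-rank Hadamard spaces. On them, the worst-case
order for a fixed small accuracy is $\kappa^2/\log^2\kappa$. Computing $y_k$ by
parallel transport, which has a closed form on $\mathcal{P}_d$, restores the
linear bound.

These are worst-case results, and we make no claim about typical runs or about
the sharpness of the term $\kappa\log(1/\varepsilon)$. It remains open whether
exact line search can also be slow on $\mathcal{P}_2$, which contains no
$\hyp^3\times\real$.

\end{document}
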